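# A Short Proof of the PASAQ Error Bound for Security Games with Quantal Response

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PASAQ, an algorithm of Yang, Ordóñez and Tambe, computes a defender strategy against a logit quantal response attacker. It runs a binary search to tolerance $\epsilon$ and approximates each test by a mixed-integer linear program with $K$ pieces per target. Its main guarantee is that, when these programs are solved exactly, the defender loses at most $2C_1/K+(C_2+1)\epsilon$, where $C_1$ and $C_2$ depend on the game.

This paper gives a short proof of that guarantee, with or without resource assignment constraints. The idea is to measure the approximation error at each target relative to that target's own quantal response weight. One algebraic identity and one loop invariant then suffice, and no derivatives are needed. Under the same assumptions, replacing the identity by the standard interpolation remainder bounds the loss by $O(1/K^2)+\epsilon$, with a constant polynomial in the payoffs and the rationality parameter.

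**General Terms:** Algorithms, Theory

**Keywords:** Security Games, Quantal Response, Fractional Programming, Error Bounds

## 1. INTRODUCTION

In a Stackelberg security game, a defender commits to a randomized allocation of resources and an attacker then selects a target. The quantal response (QR) model [7] allows the attacker to make mistakes, and it turns the defender's expected utility into a non-concave ratio $N(\mathbf x)/D(\mathbf x)$. Yang, Ordóñez and Tambe [12] gave two algorithms for maximizing this ratio. GOSAQ is $\epsilon$-optimal when there are no assignment constraints (their Theorem 1). PASAQ, which was deployed by the US Coast Guard, has an error bound that also covers assignment constraints (their Theorem 2). That bound is our main subject.

The proof in [12] estimates the errors in $N$ and $D$ separately, bounds the approximate denominator from below, and compares the true and approximate ratios. It then compares the final states of two different binary searches. Later work on related problems also approximates the numerator and denominator [1, 9], or applies bisection to the approximate problem [11]. Closest to our treatment of the search, Mai et al. [5] convert an absolute error in the subproblem into an error in utility by dividing by a lower bound on the denominator.

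These steps can be avoided by making the error estimate relative. The test function is a sum over targets, and $D(\mathbf x)$ is the sum of the targets' QR weights. If each target's error is at most $\delta$ times its weight, the total error is at most $\delta D(\mathbf x)$. Such an error does no more harm than moving the threshold of the test by $\delta$.

The ingredients are known. The test function $rD-N$ is classical in fractional programming [3], and the loop invariant is the usual one for bisection with an inexact test. The multiplicative stability of exponential weights underlies the exponential mechanism [8] and has been used for learning QR attackers [4]. What we add is their combination into a shorter analysis of PASAQ.

This paper makes three contributions, all assuming, as [12] does, that the subproblems are solved exactly. First, we give one lemma on binary search that serves both algorithms. Second, we derive the full PASAQ bound from it using a single identity. Third, we show that the same argument gives a second-order bound with no exponential factor. No lemma of [12] is used.

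## 2. PROBLEM STATEMENT

Let $\mathcal T$ be a finite set of targets, and let $x_i$ be the probability that target $i$ is covered. An attack on a covered target $i$ pays $R_i^d$ to the defender and $P_i^a$ to the attacker. If the target is uncovered, the payoffs are $P_i^d<R_i^d$ and $R_i^a>P_i^a$. The rationality parameter is $\lambda\ge0$. Table 1 collects the notation.

**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $\theta_i,\ \beta_i,\ \alpha_i$ | $e^{\lambda R_i^a},\ \ \lambda(R_i^a-P_i^a),\ \ R_i^d-P_i^d$ |
| $\overline\theta,\ \overline\beta,\ \overline\alpha$ | maxima of these over $i$ |
| $\underline\theta$ | $\min_i\theta_i$ |
| $\overline{R^d},\ \overline{P^d}$ | $\max_i\lvert R_i^d\rvert,\ \ \max_i\lvert P_i^d\rvert$ |
| $w_i(t)$ | QR weight $\theta_ie^{-\beta_it}$ at coverage $t$ |
| $u_i(t)$ | defender utility $P_i^d+\alpha_it$ at coverage $t$ |
| $I,\ \Delta$ | the interval $[\min_iP_i^d,\ \max_iR_i^d]$ and its length |

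### 2.1 Defender Utility against Quantal Response

The attacker selects target $i$ with probability proportional to $w_i(x_i)$. The defender's expected utility, called $Obj_{P1}$ in [12], is therefore

$$F(\mathbf x)=\frac{N(\mathbf x)}{D(\mathbf x)},\qquad N(\mathbf x)=\sum_i w_i(x_i)u_i(x_i),\qquad D(\mathbf x)=\sum_i w_i(x_i)>0 .$$

Each $u_i(t)$ with $t\in[0,1]$ lies in $I$, and hence so does the weighted average $F(\mathbf x)$.

### 2.2 Feasible Coverage

With $M$ resources and no assignment constraints (problem P1), the feasible set is

$$\mathcal X=\Big\{\mathbf x\in[0,1]^{\mathcal T}:\ \sum_ix_i\le M\Big\}.$$

With assignment constraints (problem P2), a point of $\mathcal X$ must also be a convex combination of given assignments $A_j\in\{0,1\}^{\mathcal T}$. In both cases $\mathcal X$ is compact and is assumed nonempty. We write $p^*=\max_{\mathbf x\in\mathcal X}F(\mathbf x)$.

## 3. BINARY SEARCH METHOD

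For a threshold $r$, let $g_i(t)=w_i(t)\,(r-u_i(t))$, where the dependence on $r$ is suppressed. Define

$$G_r(\mathbf x)=\sum_i g_i(x_i)=rD(\mathbf x)-N(\mathbf x)=D(\mathbf x)\,\big(r-F(\mathbf x)\big).\tag{1}$$

Thus $G_r(\mathbf x)\le0$ exactly when $F(\mathbf x)\ge r$. Both algorithms of [12] are instances of Algorithm 1, in which a continuous test function $H_r$ stands in for $G_r$.

> **Algorithm 1: Binary search with tolerance $\epsilon>0$**
>
> 1. Choose any $\hat{\mathbf x}\in\mathcal X$. Set $L\leftarrow F(\hat{\mathbf x})$ and $U\leftarrow\max_iR_i^d$.
> 2. While $U-L\ge\epsilon$:
>    - Set $r\leftarrow(L+U)/2$ and find a minimizer $\mathbf x^r$ of $H_r$ over $\mathcal X$.
>    - If $H_r(\mathbf x^r)\le0$, set $L\leftarrow r$ and $\hat{\mathbf x}\leftarrow\mathbf x^r$. Otherwise set $U\leftarrow r$.
> 3. Return $\hat{\mathbf x}$.

The initial bounds are those of [12]. Both lie in $I$, so every threshold $r$ does too. The search stops because each iteration halves $U-L$.

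**Lemma 1.** *Let $\delta\ge0$, and suppose that*

$$|H_r(\mathbf x)-G_r(\mathbf x)|\le\delta\,D(\mathbf x)\qquad\text{for all } r\in I,\ \mathbf x\in\mathcal X.\tag{2}$$

*Then the output of Algorithm 1 satisfies $0\le p^*-F(\hat{\mathbf x})\le2\delta+\epsilon$.*

PROOF. By (1) and (2), $H_r(\mathbf x)/D(\mathbf x)$ is within $\delta$ of $r-F(\mathbf x)$. If $H_r(\mathbf x^r)\le0$, it follows that $F(\mathbf x^r)\ge r-\delta$. Otherwise $H_r>0$ on all of $\mathcal X$, so $F<r+\delta$ on all of $\mathcal X$. Each iteration therefore preserves the inequalities

$$F(\hat{\mathbf x})\ge L-\delta,\qquad p^*\le U+\delta,$$

which hold initially. At termination $U-L<\epsilon$, and subtracting gives the upper bound. The lower bound holds because $\hat{\mathbf x}\in\mathcal X$. □

## 4. GOSAQ: ALGORITHM 1 + EXACT TEST

Consider P1 with $\lambda>0$. GOSAQ substitutes $y_i=e^{-\beta_ix_i}$. This maps $\mathcal X$ bijectively onto the convex set given by $e^{-\beta_i}\le y_i\le1$ and $-\sum_i\beta_i^{-1}\ln y_i\le M$. It turns $G_r$ into the convex function

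$$\sum_i\theta_i\Big((r-P_i^d)\,y_i+\frac{\alpha_i}{\beta_i}\,y_i\ln y_i\Big),$$

which GOSAQ minimizes over that set. So GOSAQ is Algorithm 1 with $H_r=G_r$.

**Theorem 1.** *For P1 with $\lambda>0$, if the convex subproblems are solved exactly, the output of GOSAQ satisfies $0\le p^*-F(\hat{\mathbf x})\le\epsilon$.*

PROOF. Apply Lemma 1 with $\delta=0$. □

## 5. PASAQ: ALGORITHM 1 + INTERPOLATED TEST

### 5.1 The Test Function

We first recall the algorithm. Fix an integer $K\ge1$. Let $\tilde g_i$ agree with $g_i$ at $0,\frac1K,\dots,1$ and be linear on each piece in between, with slope $\sigma_{ik}$ on the $k$-th piece. PASAQ solves the following mixed-integer linear program (MILP), an instance of the incremental formulation [6]:

$$\begin{aligned}
\min\quad&\sum_i\Big(g_i(0)+\sum_{k=1}^K\sigma_{ik}x_{ik}\Big)\\
\text{s.t.}\quad&\mathbf x\in\mathcal X,\qquad x_i=\textstyle\sum_kx_{ik},\qquad 0\le x_{ik}\le 1/K,\\
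&z_{ik}/K\le x_{ik},\qquad x_{i(k+1)}\le z_{ik},\qquad z_{ik}\in\{0,1\}\qquad(k<K).
\end{aligned}$$

If $x_{i(k+1)}>0$, then $z_{ik}=1$ and so $x_{ik}=1/K$. The pieces are thus filled from left to right, which makes the $i$-th term of the objective equal to $\tilde g_i(x_i)$. Conversely, every $\mathbf x\in\mathcal X$ is obtained by filling the pieces in this order and setting $z_{ik}=1$ exactly for the full ones. Hence, for both P1 and P2, PASAQ is Algorithm 1 with

$$H_r(\mathbf x)=\sum_i\tilde g_i(x_i).$$

*A misprint in the source.* In [12], $\gamma_{ik}$ and $\mu_{ik}$ denote the slopes of the interpolants of $e^{-\beta_it}$ and $te^{-\beta_it}$. Thus $\sigma_{ik}=\theta_i(r-P_i^d)\gamma_{ik}-\theta_i\alpha_i\mu_{ik}$. Section 5 of [12] prints a plus sign before the $\theta_i\alpha_i$ terms. We use the minus sign, which is required by that paper's definition of the test as $rD-N$.

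### 5.2 Error Bound with or without Assignment Constraints

The only estimate we need concerns a single target. Put

$$\delta_K=\big(e^{\overline\beta/K}-1\big)\Delta+\overline\alpha/K .$$

**Lemma 2.** *For all $r\in I$, $i\in\mathcal T$ and $s\in[0,1]$,*

$$|\tilde g_i(s)-g_i(s)|\le\delta_K\,w_i(s).$$

PROOF. Let $t$ be either endpoint of a piece containing $s$. Since $w_i(t)=e^{-\beta_i(t-s)}w_i(s)$ and $u_i(t)=u_i(s)+\alpha_i(t-s)$,

$$\frac{g_i(t)-g_i(s)}{w_i(s)}=\big(e^{-\beta_i(t-s)}-1\big)\big(r-u_i(t)\big)-\alpha_i(t-s).\tag{3}$$

We have $|t-s|\le1/K$ and $|r-u_i(t)|\le\Delta$, and $|e^v-1|\le e^{|v|}-1$ for all real $v$. So (3) has absolute value at most $\delta_K$. The claim follows because $\tilde g_i(s)$ is a convex combination of the two endpoint values $g_i(t)$. □

The constants of [12] are

$$C_1=(\overline\theta/\underline\theta)\,e^{\overline\beta}\big\{(\overline{R^d}+\overline{P^d})\overline\beta+\overline\alpha\big\},\qquad C_2=1+(\overline\theta/\underline\theta)\,e^{\overline\beta}.$$

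**Theorem 2.** *For P1 or P2, any $K\ge1$ and any $\epsilon>0$, if the MILPs are solved exactly, the output of PASAQ satisfies*

$$0\le p^*-F(\hat{\mathbf x})\le2\delta_K+\epsilon\le\frac{2C_1}{K}+(C_2+1)\epsilon .$$

PROOF. Summing Lemma 2 over the targets gives (2) with $\delta=\delta_K$, so Lemma 1 gives the first two inequalities. For the last, use $e^v-1\le ve^v$, $\Delta\le\overline{R^d}+\overline{P^d}$ and $\overline\theta\ge\underline\theta$ to obtain

$$\delta_K\le e^{\overline\beta/K}\,\frac{\overline\beta\Delta+\overline\alpha}{K}\le\frac{C_1}{K}.\qquad\square$$

This completes the proof of the main theorem of [12].

### 5.3 A Second-Order Bound

The next result is not needed for Theorem 2. Second-order estimates of linearization error have been used with QR and logit models before [2, 10], and we claim no novelty for the rate. Measuring the error relative to the weights keeps the constant polynomial.

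**Theorem 3.** *Under the assumptions of Theorem 2,*

$$p^*-F(\hat{\mathbf x})\le\frac{B}{K^2}+\epsilon,\qquad\text{where } B=\overline\beta\,\big(\overline\beta\Delta+2\overline\alpha\big).$$

PROOF. If $K<\overline\beta$, then $B/K^2\ge\Delta$, and the claim holds because $F$ takes values in $I$.

Suppose $K\ge\overline\beta$. Let $r\in I$, and let $[a,b]$ be a piece containing $s$. For $t\in[a,b]$ we have $w_i(t)\le e\,w_i(s)$, so

$$|g_i''(t)|=w_i(t)\,\big|\beta_i^2(r-u_i(t))+2\alpha_i\beta_i\big|\le eB\,w_i(s)=:m .$$

The two functions $\pm(\tilde g_i(t)-g_i(t))-\frac m2(t-a)(b-t)$ are convex on $[a,b]$ and vanish at its endpoints, so they are nonpositive. This gives the standard remainder bound $|\tilde g_i(s)-g_i(s)|\le m/(8K^2)$. Summing over the targets yields (2) with $\delta=eB/(8K^2)$. Since $2\delta\le B/K^2$, Lemma 1 finishes the proof. □

## 6. COMPARISON

**Proof Structure:** The shortest earlier route known to us combines the estimates of [12] with the view that the search is exact for the approximate problem, as in [11]. That already removes the second binary search and the constant $C_2$. It still needs a comparison of two ratios, as does the related bound in [9, Lemma 2]. Table 2 lists the steps.

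**Table 2: Steps in the proofs of the PASAQ bound**

| Step | Original proof [12] | Shortened route | This paper |
|---|---|---|---|
| Interpolation error | for $N$ and $D$ (Lemma 6) | for $N$ and $D$ | identity (3) |
| Uniform lower bound on the denominator | in Lemma 7 | needed | none |
| Comparison of two ratios | Lemma 7 | needed | none |
| Comparison of two searches | Lemma 8 | none | none |
| Search invariant | Lemma 9 | needed | Lemma 1 |

Dividing the subproblem error by a lower bound on the denominator, as in [5], would avoid the comparison of ratios but keep that lower bound. The lower bound is the source of the exponential factor in $C_1$. Our proof needs only $D>0$.

The printed proof of Lemma 7 in [12] also uses $|F|\le\overline{R^d}$. This can fail, for example at $\mathbf x=\mathbf 0$ with all $R_i^d=1$ and $P_i^d=-10$. Our proof does not use this inequality, so it confirms the theorem's constants in such cases too.

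**Size of the Bound:** The experiments in [12] use $\lambda=0.76$, rewards in $[1,10]$ and penalties in $[-10,-1]$. Over this range $C_1$ can reach $324\,e^{22.04}>10^{12}$, whereas $B<5229$. At $K=100$, Theorem 3 guarantees a loss below $0.53+\epsilon$ for any number of targets. It remains conservative at the values $K\le20$ used in those experiments.

## 7. CONCLUSION

The error bound for PASAQ with exactly solved subproblems follows from two facts: (i) interpolation changes each target's term by at most $\delta_K$ times its QR weight, and (ii) such an error costs the binary search at most $2\delta_K$. The argument treats P1 and P2 together, and its error-free case is the GOSAQ guarantee for P1. With the standard interpolation remainder, it also gives a $1/K^2$ bound whose constant is polynomial in $\lambda$ and the payoffs.
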